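\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,vlined,boxruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The optimal batch size for mini-batch kernel $k$-means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a constant factor, how large a batch mini-batch kernel $k$-means needs in order to stop quickly. Let $\gamma$ bound the norm of the data in feature space, let $\eps$ be the early stopping threshold, and let $\rho=\gamma^2/\eps$. Jourdan and Schwartzman showed that batches of size $\widetilde\Omega(\max\{\gamma^4,\gamma^2\}\eps^{-2})$ give termination in $O(\rho)$ iterations. For the same learning rate and stopping rule, we show that the critical batch size is $\Theta(\min\{\sqrt k\,\rho,\rho^2\})$, which is linear in $1/\eps$ for every fixed $k$. Above it, the algorithm stops after $O(\rho)$ iterations in expectation on every input of size $n$, and $O(\log n)$ extra samples per batch make this hold with high probability. Below it, the algorithm can run for $2^{\Omega(\rho)}$ iterations, even with the Gaussian kernel. We also give a representation of the centers that lowers the cost of an iteration with batch size $b$ from $\widetilde O(kb^2)$ to $\widetilde O(b^2+kb\sqrt\rho)$ and retains the $O(\log k)$ approximation ratio of $k$-means++. For normalized kernels and $k\le1/\eps$, the total time after seeding drops from $\widetilde O(k\eps^{-5})$ to $\widetilde O(k\eps^{-3})$.
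\end{abstract}

\section{Introduction}
A mini-batch algorithm replaces a pass over the data by a look at a small random sample. The size of that sample governs its cost. This is especially true for kernel $k$-means, where the points of a batch are compared with one another and the work grows quadratically with the batch. It is therefore natural to ask how small the batch can be.

\paragraph{Problem statement}
The input consists of points $X=(x_1,\dots,x_n)$ with $n\ge2$, an integer $k$, and a kernel $K(x,y)=\ip{\phi(x)}{\phi(y)}$, where $\phi$ maps $X$ into a Hilbert space $\Hcal$. We look for centers $\Ccal=(\Ccal^1,\dots,\Ccal^k)$ in $\Hcal$ with a small value of
\[
f_X(\Ccal)=\frac1n\sum_{x\in X}\min_{j\in[k]}\norm{\phi(x)-\Ccal^j}^2 .
\]
The map $\phi$ is accessible only through $K$, and one evaluation of $K$ takes unit time. We write $\gamma=\max_{x\in X}\norm{\phi(x)}$. Normalized kernels, such as the Gaussian kernel, have $\gamma=1$.

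\paragraph{Mini-batch $k$-means}
In each iteration, the method of \citet{Sculley10} samples $b$ points, assigns them to their nearest centers, and moves each center part of the way toward the mean of the points it received. The fraction of the way is the \emph{learning rate}. We use the rate of \citet{Schwartzman23}, which is $\sqrt{b_j/b}$ for a center that received $b_j$ points.

\paragraph{Early stopping}
The algorithm halts once an update improves the cost of the current batch by less than $\eps$. The update is computed from the very batch on which it is tested, so part of the measured improvement is overfitting. If the batch is too small, overfitting alone can keep the algorithm running.

\paragraph{Mini-batch kernel $k$-means}
\citet{JS24} carried this method over to feature space, truncating the centers so that each is a combination of few points. Their main theorem has three parts. An iteration takes $O(kb^2\log^2(\gamma/\eps))$ time. If $b=\Omega(\max\{\gamma^4,\gamma^2\}\eps^{-2}\log^2(\gamma n/\eps))$, there are $O(\gamma^2/\eps)$ iterations with high probability. With $k$-means++ seeding \citep{AV07}, the expected approximation ratio is $O(\log k)$. To our knowledge these are the best bounds to date, and no lower bound on the batch size was known.

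In Section~\ref{sec:alg} we replace truncation by an unbiased random operation that we call \emph{thinning}, which makes iterations cheaper. In Section~\ref{sec:term} we show that the overfitting in one iteration is of order at most $\gamma^2\sqrt{\min\{k,b\}}/b$, where the earlier analyses allow $\gamma^2/\sqrt b$. Comparing this with $\eps$ leads to the quantities
\[
\rho=\gamma^2/\eps\qquad\text{and}\qquad b^*=\min\{\sqrt k\,\rho,\ \rho^2\}.
\]
We assume $\rho\ge1/4$, since otherwise the first iteration is always the last. Our guarantees are collected in Theorem~\ref{thm:main}, where $M$ is the thinning parameter and $\widetilde O$ hides powers of $\log n$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that Algorithm~\ref{alg:thin}, with $b\ge cb^*$ and $M=\lceil c\rho\ln n\rceil$, has the following properties.
(1) If the initial centers are data points, every iteration takes $\widetilde O(b^2+kb\sqrt\rho)$ time.
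(2) The number of iterations is $O(\rho)$ in expectation. If also $b\ge c\ln n$, it is $O(\rho)$ with probability at least $1-1/n$.
(3) The expected cost of the output is at most $1+O(\rho/b+1/\ln n)$ times the cost of the initial centers. In particular, $k$-means++ seeding gives an expected approximation ratio of $O(\log k)$.
\end{theorem}

The smaller batch size does not depend on thinning. The high probability bound in (2) also holds for the untruncated algorithm of \citet{JS24}, which is Algorithm~\ref{alg:exact} below, and for their truncated algorithm with window length $\tau\ge b\ln^2(1024\rho)$. In Section~\ref{sec:lower} we prove that (2) is tight.

\begin{theorem}\label{thm:lower}
For all $k,b,\eps$ there are a dataset with the Gaussian kernel (so $\rho=1/\eps$) and initial centers among its points for which the number of iterations $T$ satisfies the following.
(1) If $b\le2^{-24}b^*$, then $\Pr[T\le t]\le t\,2^{1-\rho/32}$ for all $t$, both for Algorithm~\ref{alg:exact} and for Algorithm~\ref{alg:thin}.
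(2) If $k=\lfloor(\rho/200)^2\rfloor$, then whatever $b$ is, Algorithm~\ref{alg:exact} has $T=\Omega(\rho)$ with probability tending to $1$ as $\rho\to\infty$.
\end{theorem}

Thus a constant factor in the batch size separates linearly many iterations from exponentially many, and $O(\rho)$ is the best iteration bound that does not involve $k$. The quadratic dependence on $1/\eps$ in earlier work is needed only when $k=\Omega(\rho^2)$. For normalized kernels, each algorithm run at its smallest permitted batch size gives the following high probability bounds. Running times exclude seeding.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
 & \citet{JS24} & This paper\\
\hline
Batch size & $O(\eps^{-2}\log^2(n/\eps))$ & $O(\min\{\sqrt k\,\eps^{-1},\eps^{-2}\}+\log n)$\\
Total time, $k\le1/\eps$ & $\widetilde O(k\eps^{-5})$ & $\widetilde O(k\eps^{-3})$\\
Total time, any $k$ & $\widetilde O(k\eps^{-5})$ & $\widetilde O(k\eps^{-3.5})$\\
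\hline
\end{tabular}
\end{center}
For ordinary $k$-means in $[0,1]^d$ we have $\gamma^2\le d$. There the batch size $\widetilde\Theta((d/\eps)^2)$ of \citet{Schwartzman23} improves to $O(\min\{\sqrt k\,d/\eps,(d/\eps)^2\}+\log n)$.

Our results are theoretical, and we have not optimized the constants. The lower bound concerns this learning rate and this stopping rule, not arbitrary clustering algorithms.

\section{Related work}
Mini-batch $k$-means was first studied with learning rates that decay over time \citep{Sculley10,TM17}. \citet{Schwartzman23} began the study of early stopping with a rate that does not decay, and \citet{JS24} removed the dependence on the dimension. We follow their plan of converting progress on the batch into progress on the dataset. More recently, \citet{Chen25} bounded the batch size needed to imitate one full-batch step and derived near-monotonicity for damped updates. Their one-step bound grows with the inverse of the smallest cluster's share of the data. We make no assumption on cluster sizes.

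Kernel $k$-means can also be accelerated with coresets \citep{JKLZ21} or Nystr\"om approximation \citep{CR18,WGM19}. These methods compress the input before clustering it and do not address the stopping time. Sparsifying a convex combination by sampling goes back to Maurey \citep{Pisier81}. \citet{Zhao12} used unbiased removal of support vectors in online kernel learning, and our pairwise merge is a form of the pivotal step of \citet{DT98}. What we add is a merging schedule that controls the total size of all $k$ centers.

Our analysis uses the replace-one argument of algorithmic stability \citep{BE02}. Strong tail bounds are known for uniformly stable algorithms \citep{FV19,BKZ20,KZ21,NN26}. They depend on the worst-case effect of one sample. Here that effect can be of order $\gamma^2/\sqrt b$, so applying them directly again requires $b=\Omega(\rho^2)$. We instead combine a random splitting of the clusters, as in decoupling inequalities \citep{dlPG99}, with a differential inequality in the style of \citet{Chatterjee07}.

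\section{Preliminaries}
We keep the notation of \citet{JS24}. Batches are tuples, and sums over them count repetitions. We write $\Delta(x,y)=\norm{x-y}^2$, identifying a data point with its image under $\phi$. For a tuple $A$ of data points, $\Delta(A,C)=\sum_{x\in A}\Delta(x,C)$ and $cm(A)=\frac1{|A|}\sum_{x\in A}\phi(x)$. Expanding the squares gives the standard identity \citep{Kanungo04}
\begin{equation}\label{eq:cm}
\Delta(A,C)=\Delta(A,cm(A))+|A|\,\Delta(cm(A),C).
\end{equation}
Let $f_x(\Ccal)=\min_j\Delta(x,\Ccal^j)$, and let $f_A(\Ccal)$ be its average over $x\in A$. Likewise, $h_A$ denotes the average over $A$ of any function $h$ on $X$. Ties between nearest centers go to the smallest index.

\paragraph{Scaling}
Dividing $\phi$ by $2\gamma$ and $\eps$ by $4\gamma^2$ changes neither $\rho$ nor the behavior of the algorithms. Except in the proof of Theorem~\ref{thm:lower}, we therefore take $\gamma=1/2$, so that $\eps=1/(4\rho)\le1$. Call a vector \emph{admissible} if its norm is at most $1/2$. Convex combinations of data points are admissible. For admissible $x,C,C'$,
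\begin{equation}\label{eq:lip}
\Delta(x,C)\le1\qquad\text{and}\qquad|\Delta(x,C)-\Delta(x,C')|\le2\norm{C-C'}.
\end{equation}

\section{Our Algorithm}\label{sec:alg}
We first recall the untruncated algorithm of \citet{JS24}.\footnote{Their pseudo-code prints the difference in the stopping rule with the opposite sign. We use the sign from their text and analysis.} We give the updated centers their own name, $\Ucal_i$, because our algorithm will modify them before the next iteration.

\begin{algorithm}[htbp]
\DontPrintSemicolon
\caption{Mini-batch kernel $k$-means with exact centers}\label{alg:exact}
\KwIn{$X$, $b$, $\eps$, and centers $\Ccal_1$ that are convex combinations of data points}
\For{$i=1,2,\dots$}{
 Let $B_i$ consist of $b$ independent uniform samples from $X$\;
 \For{$j=1$ \KwTo $k$}{
  Let $B_i^j$ be the points of $B_i$ whose nearest center is $\Ccal_i^j$, and let $\alpha_i^j=\sqrt{|B_i^j|/b}$\;
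  $\Ucal_i^j=(1-\alpha_i^j)\,\Ccal_i^j+\alpha_i^j\,cm(B_i^j)$ \quad (just $\Ccal_i^j$ if $B_i^j$ is empty)\;
 }
 \lIf{$f_{B_i}(\Ccal_i)-f_{B_i}(\Ucal_i)<\eps$}{return $\Ucal_i$}
 $\Ccal_{i+1}=\Ucal_i$\;
}
\end{algorithm}

\subsection{Thinning the centers}
We store a center as a list of \emph{atoms} $(w,x)$, where $x\in X$ and the weights $w$ are positive and sum to $1$. The list represents $\sum w\,\phi(x)$. In Algorithm~\ref{alg:exact} the lists gain $b$ atoms in every iteration. We counter this by keeping only a sample of the new points and by merging light atoms at random. A longer list has lighter atoms, so it can afford more merges.

\begin{algorithm}[htbp]
\DontPrintSemicolon
\caption{Thinned mini-batch kernel $k$-means, with integer parameter $M\ge1$}\label{alg:thin}
Run Algorithm~\ref{alg:exact}, with its last line replaced by the following loop\;
\For{$j=1$ \KwTo $k$}{
 Let $s$ be the number of atoms of $\Ccal_i^j$, and let $z=\min\{\lfloor s/4\rfloor,\lfloor s^2/(16M)\rfloor\}$\;
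 Split the $2z$ lightest atoms into $z$ pairs\;
 Independently replace each pair $(w,x),(w',x')$ by $(w+w',x)$ with probability $\frac w{w+w'}$, and by $(w+w',x')$ otherwise. Call the resulting center $\widetilde\Ccal_i^j$\;
 Let $A_i^j$ consist of $\lceil M|B_i^j|/b\rceil$ independent uniform samples from $B_i^j$\;
 $\Ccal_{i+1}^j=(1-\alpha_i^j)\,\widetilde\Ccal_i^j+\alpha_i^j\,cm(A_i^j)$, dropping terms of weight zero\;
}
\end{algorithm}

The next two lemmas show that thinning adds little noise and keeps the lists short.

\begin{lemma}\label{lem:thinnoise}
Condition on the execution up to the computation of $\Ucal_i$. For each $j$, the vector $\Ccal_{i+1}^j-\Ucal_i^j$ is a sum of independent mean-zero vectors whose norms are bounded by numbers $a_\ell$ with $\sum_\ell a_\ell^2\le2/M$.
\end{lemma}
\begin{proof}
Each merge preserves the center in expectation. Since $2z\le s/2$, every merged atom has weight at most $2/s$, so a merge changes the center by at most $4/s$. The merges contribute at most $16z/s^2\le1/M$ to the sum of squares. If $m=|A_i^j|>0$, each sample $y$ contributes the mean-zero vector $\frac{\alpha_i^j}m(\phi(y)-cm(B_i^j))$, whose norm is at most $\alpha_i^j/m$. The samples add $(\alpha_i^j)^2/m\le1/M$.
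\end{proof}

\begin{lemma}\label{lem:size}
Suppose the initial centers are data points. At the start of every iteration, each center has at most $4M$ atoms, and the total number of atoms is $L_i=O(M\sqrt k+k\sqrt M)$.
\end{lemma}
\begin{proof}
If $s\le4M$, then $z=\lfloor s^2/(16M)\rfloor$. The function $s-s^2/(16M)$ increases on $[0,4M]$ up to the integer $3M$, so $s-z\le3M$. At most $M$ atoms are then added, and the first claim follows by induction.

Over all centers, at most $M+k$ atoms are added. By Cauchy--Schwarz, at least $L_i^2/(16Mk)-k$ are removed. Hence
\[
L_{i+1}\le L_i-\frac{L_i^2}{16Mk}+M+2k.
\]
Let $L^*=4\sqrt{Mk(M+2k)}$. If $L_i\ge L^*$ then $L_{i+1}\le L_i$, and otherwise $L_{i+1}\le L^*+M+2k$. As $L_1=k$, we always have $L_i\le L^*+M+2k$.
\end{proof}

\paragraph{Algorithm implementation and runtime}
We compute $\ip{\phi(y)}{\Ccal_i^j}$ for all $y\in B_i$ and $j\in[k]$ in $O(bL_i)$ time. No list is longer than $4M$, so all norms $\norm{\Ccal_i^j}^2$ take $O(ML_i)$ time. These values give the assignment and $f_{B_i}(\Ccal_i)$. The kernel matrix of the batch gives all products $\ip{\phi(y)}{cm(B_i^j)}$ in $O(b^2+kb)$ time. Bilinearity then yields $\ip{\phi(y)}{\Ucal_i^j}$, $\norm{\Ucal_i^j}^2$ and $f_{B_i}(\Ucal_i)$ in $O(kb)$ further time. Thinning takes $O(L_i+M)$ time using linear-time selection. An iteration therefore costs
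\[
O\big(b^2+(b+M)(M\sqrt k+k\sqrt M)\big)
\]
in the worst case. With the parameters of Theorem~\ref{thm:main} we have $M=\widetilde O(\rho)$, $\rho\le4b^*=O(b)$, and $\sqrt k\,\rho\le\max\{b^*,k\}$. The cost is thus $\widetilde O(b^2+kb\sqrt\rho)$, which is the first claim of the theorem.

\section{Termination guarantee}\label{sec:term}
We now turn to the second claim of Theorem~\ref{thm:main}. Most of the work concerns a single update from arbitrary admissible centers. Thinning and truncation enter only at the end.

\paragraph{Section preliminaries}
We use the following concentration inequality, a special case of Theorem~3.5 of \citet{Pinelis94}.

\begin{theorem}[\citealp{Pinelis94}]\label{thm:pinelis}
Let $\zeta$ be a finite sum of independent mean-zero vectors in a Hilbert space, with norms bounded by numbers $a_\ell$ such that $\sum_\ell a_\ell^2\le v$. Then $\Pr[\norm\zeta\ge u]\le2e^{-u^2/(2v)}$ for all $u\ge0$.
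\end{theorem}

Integrating the tail gives $\E e^{\norm\zeta^2/(6v)}\le1+\frac13\int_0^\infty e^{-u/3}du=2$. By Jensen's inequality,
\begin{equation}\label{eq:sq}
\E\exp\big(\theta\norm\zeta^2/(6v)\big)\le2^\theta\qquad\text{for }\theta\in[0,1].
\end{equation}
For a binomial variable $N$ with mean $\mu$ we use the standard Chernoff estimates
\begin{equation}\label{eq:chernoff}
\Pr[N<\mu/4]\le e^{-9\mu/32}\le e^{-\mu/4},\qquad \E e^N\le e^{(e-1)\mu}\le e^{2\mu}.
\end{equation}

Fix admissible centers $\Ccal$, draw one batch $B$, and let $\Ucal$ be the updated centers. We drop the iteration index. Let $j(x)$ be the index of the center of $\Ccal$ nearest to $x$. The \emph{cell} $X^j$ consists of the points with $j(x)=j$, and we ignore empty cells. Put
\[
p_j=\frac{|X^j|}n,\quad b_j=|B^j|,\quad\alpha_j=\sqrt{\frac{b_j}b},\quad d_j=\Delta(\Ccal^j,cm(X^j)),\quad\xi_j=cm(B^j)-cm(X^j),
\]
with $\xi_j=0$ if $b_j=0$. The progress on the batch and the global progress are
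\[
D=f_B(\Ccal)-f_B(\Ucal),\qquad G=f_X(\Ccal)-f_X(\Ucal).
\]
By \eqref{eq:cm}, when $b_j>0$,
\begin{equation}\label{eq:gain}
\Delta(B^j,\Ccal^j)-\Delta(B^j,\Ucal^j)=b_j\alpha_j(2-\alpha_j)\,\Delta(\Ccal^j,cm(B^j)).
\end{equation}
Reassigning points can only lower the cost further, so $D\ge0$. Let $\kappa=\sqrt{\min\{k,b\}}\ge1$. At most $\kappa^2$ of the $\alpha_j$ are nonzero and their squares sum to $1$, so $\sum_j\alpha_j\le\kappa$.

\begin{definition}
For a random variable $V$ and a number $a>0$, write $V\preceq a$ if $\E e^{V/a}\le e^\kappa$.
\end{definition}
If $V\preceq a$ and $V'\preceq a'$, then $\theta V\preceq\theta a$ for $\theta>0$, and $V+V'\preceq a+a'$ by convexity of the exponential. No independence is needed. In particular, the relation $V\preceq a$ is preserved under averaging.

\paragraph{Proof outline}
Earlier proofs estimate the costs before and after the update separately, each to within $O(\eps)$, which takes about $\eps^{-2}$ samples. We compare the two kinds of progress directly and show that $b(D-32G)\preceq6500$. The reason to expect this is that a point in cell $j$ moves its center by $O(1/\sqrt{bb_j})$. Summed over the batch, the influence of the points on their own costs is $O(\sum_j\alpha_j)=O(\kappa)$.

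The obstacle to a tail bound is reassignment. A center fed by very few points moves by up to about $1/\sqrt b$, and it may then capture many points from other cells. We handle this by splitting the cells at random into those that may capture points and those that may lose them. After conditioning on the samples in cells of the first kind, each remaining sample affects only its own cell.

We begin with two error terms. Call cell $j$ \emph{starved} if $b_j<bp_j/4$, and define
\[
\Xi=\sum_j\alpha_jb_j\norm{\xi_j}^2,\qquad\Lambda=\sum_{j\text{ starved}}\alpha_j\,bp_j.
\]

\begin{lemma}\label{lem:errors}
We have $\Xi\preceq6$ and $\Lambda\preceq2$.
\end{lemma}
\begin{proof}
Condition on the cell of each position of $B$. The vectors $b_j\xi_j$ are then independent, and each is a sum of $b_j$ independent mean-zero vectors of norm at most $1$. Applying \eqref{eq:sq} with $v=b_j$ and $\theta=\alpha_j$ gives $\E e^{\Xi/6}\le\prod_j2^{\alpha_j}\le e^\kappa$.

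Let $I_j$ indicate that cell $j$ is starved, and let $J_0=\{j:bp_j>4\}$, so that $|J_0|\le\kappa^2$. A starved cell with $\alpha_j>0$ lies in $J_0$ and has $\alpha_j\le\sqrt{p_j}/2$. Since $e^{\theta u}\le1+\theta e^u$ for $\theta\in[0,1]$,
\[
e^{\Lambda/2}\le\prod_{j\in J_0}\big(1+I_j\sqrt{p_j}\,e^{bp_j/4}\big).
\]
If all cells of a nonempty set $J$ are starved, then $\sum_{j\in J}b_j$ is below a quarter of its mean. So \eqref{eq:chernoff} gives $\E\prod_{j\in J}I_j\le\prod_{j\in J}e^{-bp_j/4}$. Expanding the product and using Cauchy--Schwarz, we get $\E e^{\Lambda/2}\le\prod_{j\in J_0}(1+\sqrt{p_j})\le e^\kappa$.
\end{proof}

The following is an exponential form of the replace-one argument.

\begin{lemma}\label{lem:swap}
Let $Y_1,\dots,Y_N,Y_1',\dots,Y_N'$ be i.i.d.\ on a finite set. Let $Y=(Y_1,\dots,Y_N)$, and let $Y^{(\ell)}$ be $Y$ with $Y_\ell$ replaced by $Y_\ell'$. For a function $h(x;Y)\ge0$, put
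\[
Z=\sum_\ell h(Y_\ell;Y),\qquad W=\E\Big[\sum_\ell h(Y_\ell';Y)\,\Big|\,Y\Big],\qquad\Psi(Y)=Z-2W.
\]
Suppose that we always have $|\Psi(Y)-\Psi(Y^{(\ell)})|\le a$ for all $\ell$, and $Z-\sum_\ell h(Y_\ell;Y^{(\ell)})\le\beta$. Then $\E e^{\lambda\Psi}\le e^{\lambda\beta}$ for $0\le\lambda\le(\ln2)/a$.
\end{lemma}
\begin{proof}
Exchanging $Y_\ell$ and $Y'_\ell$ preserves the joint distribution. Since $h\ge0$ and $e^{\lambda a}\le2$,
\[
\E\big[h(Y_\ell;Y^{(\ell)})e^{\lambda\Psi(Y)}\big]=\E\big[h(Y'_\ell;Y)e^{\lambda\Psi(Y^{(\ell)})}\big]\le2\,\E\big[h(Y'_\ell;Y)e^{\lambda\Psi(Y)}\big].
\]
Summing over $\ell$ gives $\E[(Z-\beta)e^{\lambda\Psi}]\le2\E[We^{\lambda\Psi}]$. Thus $F(\lambda)=\E e^{\lambda\Psi}$ satisfies $F'\le\beta F$ on the stated interval. As $F(0)=1$, the claim follows.
\end{proof}

We apply it to functions for which, once some cells are frozen, a sample influences only its own cell.

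\begin{definition}\label{def:local}
A function $h(x;B)$ is \emph{local} if there is a fixed set $S\subseteq[k]$ such that $h(x;B)=0$ when $j(x)\in S$, and $h(x;B)=H(x,B^{j(x)},B^S)$ otherwise. Here $B^S=(B^j)_{j\in S}$, and $H$ takes values in $[0,1]$ and ignores the order within tuples. We also require
\[
|H(x,A',B^S)-H(x,A,B^S)|\le3/\sqrt{bm}
\]
whenever $A'$ is a tuple of $m\le b$ points from the cell of $x$ and $A$ is $A'$ with one point removed.
\end{definition}

\begin{lemma}\label{lem:local}
If $h=h(\,\cdot\,;B)$ is local, then $b(h_B-8h_X)\preceq700$.
\end{lemma}
\begin{proof}
We first damp $h$ on starved cells, where a single sample could change $h_X$ too much. Fix $x$ in a cell $j\notin S$, and write $H(A)$ for $H(x,A,B^S)$. Let $\nu=bp_j/4$ and $\omega(m)=\min\{1,m/\nu\}$, and set
\[
\widetilde H(A)=H(\emptyset)+\omega(|A|)\big(H(A)-H(\emptyset)\big)\in[0,1].
\]
Let $\tilde h$ be the corresponding function. Summing increments gives $|H(A)-H(\emptyset)|\le6\sqrt{|A|/b}$. So $|h-\tilde h|\le6\alpha_j$ on a starved cell $j$, while $h=\tilde h$ on all other cells. With $V=b(\tilde h_B-8\tilde h_X)$, it follows that
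\[
b(h_B-8h_X)\le V+\sum_{j\text{ starved}}6\alpha_j(b_j+8bp_j)\le V+50\Lambda.
\]
By Lemma~\ref{lem:errors} it suffices to prove $V\preceq600$.

For $A,A',m$ as in Definition~\ref{def:local},
\[
\widetilde H(A')-\widetilde H(A)=\omega(m)\big(H(A')-H(A)\big)+\big(\omega(m)-\omega(m-1)\big)\big(H(A)-H(\emptyset)\big).
\]
The first term has absolute value at most $3/\sqrt{b\max\{m,\nu\}}$. The second vanishes unless $1\le m-1<\nu$. In that case its absolute value is at most $6/\sqrt{b\nu}$, and $\max\{m,\nu\}\le2\nu$. Since $3+6\sqrt2<12$,
\begin{equation}\label{eq:sigma}
|\widetilde H(A')-\widetilde H(A)|\le\sigma_j(m):=\frac{12}{\sqrt{b\max\{m,\,bp_j/4\}}}.
\end{equation}

Let $q=\sum_{j\notin S}p_j$. We may assume $q>0$, as otherwise $V=0$. Condition on which positions of $B$ fall in the cells of $S$, and on the points in those positions. The other $N$ positions hold i.i.d.\ uniform points $Y_1,\dots,Y_N$ from the union of the remaining cells.

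Suppose first that $N\le4bq$. We apply Lemma~\ref{lem:swap} to $\tilde h$. Here $Z=b\tilde h_B$ and $W=(N/q)\tilde h_X\le4b\tilde h_X$, so $V\le\Psi$. View the replacement of a sample as a deletion followed by an insertion, keeping the factor $N/q$ fixed. By \eqref{eq:sigma}, a step that changes the size of $B^j$ between $m-1$ and $m$ changes $Z$ by at most $1+m\sigma_j(m)\le13$. It changes $W$ by at most $4bp_j\sigma_j(m)\le96$. So we can take $a=2(13+2\cdot96)=410$. If $Y_\ell$ lies in cell $j$, then $\tilde h(Y_\ell;Y)-\tilde h(Y_\ell;Y^{(\ell)})\le2\sigma_j(b_j)$. The sum over $\ell$ is at most $\sum_j2b_j\sigma_j(b_j)\le24\sum_j\alpha_j$, so we can take $\beta=24\kappa$. As $1/600<(\ln2)/410$, the conditional expectation of $e^{V/600}$ is at most $e^{\kappa/25}$.

If instead $N>4bq$, then $V\le N$, so $V/600\le N/2\le N-2bq$. The variable $N$ is binomial with mean $bq$. Combining the two cases and using \eqref{eq:chernoff},
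\[
\E e^{V/600}\le e^{\kappa/25}+\E e^{N-2bq}\le e^{\kappa/25}+1\le e^\kappa.\qedhere
\]
\end{proof}

We now split the improvement at a point into the gain from moving its center and the gain from reassigning it:
\[
g(x)=\Delta(x,\Ccal^{j(x)})-\Delta(x,\Ucal^{j(x)}),\qquad r(x)=\Delta(x,\Ucal^{j(x)})-f_x(\Ucal)\ge0.
\]
Then $D=g_B+r_B$ and $G=g_X+r_X$. We treat the two parts in turn.

\begin{lemma}\label{lem:move}
We have $b(g_B-32g_X)\preceq3700$.
\end{lemma}
\begin{proof}
The function $h(x;B)=\alpha_{j(x)}d_{j(x)}$ is local with $S=\emptyset$, because $d_j\le1$ and $\sqrt m-\sqrt{m-1}\le1/\sqrt m$. By \eqref{eq:gain} and the bound $\Delta(\Ccal^j,cm(B^j))\le2d_j+2\norm{\xi_j}^2$,
\[
bg_B\le4bh_B+4\Xi.
\]
Convexity gives $\Delta(\Ucal^j,cm(X^j))\le(1-\alpha_j)d_j+\alpha_j\norm{\xi_j}^2$. Hence, by \eqref{eq:cm},
\[
bg_X\ge\sum_jbp_j\alpha_j\big(d_j-\norm{\xi_j}^2\big)\ge bh_X-4\Xi-\Lambda.
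\]
The last step uses $\norm{\xi_j}\le1$ on starved cells and $bp_j\le4b_j$ on the others. Therefore
\[
b(g_B-32g_X)\le4b(h_B-8h_X)+132\,\Xi+32\Lambda.
\]
Lemmas~\ref{lem:errors} and~\ref{lem:local} finish the proof, since $4\cdot700+132\cdot6+32\cdot2<3700$.
\end{proof}

\begin{lemma}\label{lem:reassign}
We have $b(r_B-32r_X)\preceq2800$.
\end{lemma}
\begin{proof}
For $S\subseteq[k]$, let $r^S(x)=0$ if $j(x)\in S$, and otherwise let
\[
r^S(x)=\max\Big\{0,\ \Delta(x,\Ucal^{j(x)})-\min_{j'\in S}\Delta(x,\Ucal^{j'})\Big\},
\]
where an empty minimum is $+\infty$. We claim that $r^S$ is local. We have $\Ucal^j=\Ccal^j+u_j(B^j)$, where
\[
u_j(A)=\frac1{\sqrt{b|A|}}\sum_{y\in A}\big(\phi(y)-\Ccal^j\big),\qquad u_j(\emptyset)=0.
\]
So $r^S(x)$ depends on the batch only through $B^{j(x)}$ and $B^S$. The vector $\Ccal^j+u_j(A)$ is admissible whenever $|A|\le b$. For $A,A',m$ as in Definition~\ref{def:local}, the triangle inequality gives
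\[
\norm{u_j(A')-u_j(A)}\le\frac{1+\sqrt{m-1}\,(\sqrt m-\sqrt{m-1})}{\sqrt{bm}}\le\frac{3}{2\sqrt{bm}}.
\]
Together with \eqref{eq:lip}, this proves the claim.

Now let $S$ be a uniformly random subset of $[k]$, independent of $B$. We always have $0\le r^S\le r$. If $r(x)>0$, the center of $\Ucal$ nearest to $x$ has an index $j'\ne j(x)$. With probability $1/4$ we have $j'\in S$ and $j(x)\notin S$, and then $r^S(x)=r(x)$. So $r\le4\E_Sr^S$ pointwise, and
\[
b(r_B-32r_X)\le4\,\E_S\big[b(r^S_B-8r^S_X)\big].
\]
Apply Lemma~\ref{lem:local} for each $S$ and average.
\end{proof}

\paragraph{Putting everything together}
Adding Lemmas~\ref{lem:move} and~\ref{lem:reassign}, we obtain for all admissible $\Ccal$ and all $b$ that
\begin{equation}\label{eq:key}
\E\exp\big(b(D-32G)/6500\big)\le e^\kappa.
\end{equation}
From now on we assume
\begin{equation}\label{eq:params}
b\eps\ge52000\,\kappa\qquad\text{and}\qquad M\eps\ge10^4.
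\end{equation}
The first condition says that $b\ge\min\{52000\sqrt k/\eps,\ (52000/\eps)^2\}$. Both therefore hold in Theorem~\ref{thm:main} when $c$ is large enough.

Let $T$ be the iteration in which the algorithm returns. For the analysis, let the process continue past $T$. Write $D_i$ and $G_i$ for $D$ and $G$ in iteration $i$, and let $R_i=f_X(\Ccal_{i+1})-f_X(\Ucal_i)$. Fix $\Ccal_1$ and put $f_1=f_X(\Ccal_1)\le1$. Telescoping gives
\begin{equation}\label{eq:tele}
\sum_{i\le t}G_i=f_1-f_X(\Ccal_{t+1})+\sum_{i\le t}R_i\le f_1+\sum_{i\le t}R_i.
\end{equation}

\begin{lemma}\label{lem:stop}
Suppose that each $\Ccal_i$ is admissible and is determined before $B_i$ is drawn. For every positive integer $t\ge256f_1/\eps$,
\[
\Pr\Big[D_i\ge\eps/2\text{ for all }i\le t,\text{ and }\sum_{i\le t}R_i\le t\eps/256\Big]\le e^{-tb\eps/52000}.
\]
\end{lemma}
\begin{proof}
Let $Q=\sum_{i\le t}(D_i-32G_i)$. Applying \eqref{eq:key} conditionally in each iteration gives $\E e^{bQ/6500}\le e^{t\kappa}$. On the stated event, \eqref{eq:tele} gives $Q\ge t\eps/2-t\eps/8-t\eps/8=t\eps/4$. By Markov's inequality the probability is at most $\exp(t\kappa-tb\eps/26000)$. Now use \eqref{eq:params}.
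\end{proof}

In Algorithm~\ref{alg:exact} all $R_i$ are zero. Taking $t=\lceil256/\eps\rceil=O(\rho)$ gives $\Pr[T>t]\le e^{-b/204}$.

\paragraph{Truncated termination}
The truncated algorithm of \citet{JS24} keeps, for each center, the shortest run of recent iterations in which it received at least $\tau$ points, or its whole history if there is no such run. Thus $\Ccal_{i+1}^j$ arises from $\Ucal_i^j$ by deleting older terms. As they observe, the weight of these terms is at most $\prod_\ell(1-\alpha_\ell^j)\le e^{-\sum_\ell\alpha_\ell^j}\le e^{-\sqrt{\tau/b}}$, where $\ell$ ranges over the retained iterations. The centers remain admissible. If $\tau\ge b\ln^2(1024\rho)$, then by \eqref{eq:lip} the deletion changes every $f_A$ by at most $\eps/256$. So $R_i\le\eps/256$. Their stopping test is evaluated at $\Ccal_{i+1}$, and it can let the algorithm continue only if $D_i\ge\eps/2$. Lemma~\ref{lem:stop} gives the same bound $e^{-b/204}$.

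\paragraph{Thinned termination}
Thinning may move a center by about $1/\sqrt M$, which can be far more than $\eps$. Because it is unbiased, its expected cost is nevertheless only $O(1/M)$. The proof of the next lemma is in Appendix~\ref{app:term}.

\begin{lemma}\label{lem:R}
In Algorithm~\ref{alg:thin}, the expectation of $R_i$, conditioned on the execution up to $\Ucal_i$, is at most $2/M$. Moreover, with $\lambda=M\eps/10^4$, we have $\Pr[\sum_{i\le t}R_i>t\eps/256]\le e^{-t\lambda\eps/512}$ for every $t$.
\end{lemma}

Lemmas~\ref{lem:stop} and~\ref{lem:R} show that Algorithm~\ref{alg:thin} satisfies
\[
\Pr\big[T>\lceil256/\eps\rceil\big]\le e^{-b/204}+e^{-M\eps/20000}.
\]
This is at most $1/n$ when $b\ge c\ln n$, $M\ge c\rho\ln n$ and $c$ is large enough. The remaining parts of Theorem~\ref{thm:main} follow from the next lemma, also proved in Appendix~\ref{app:term}.

\begin{lemma}\label{lem:approx}
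Under \eqref{eq:params}, Algorithms~\ref{alg:exact} and~\ref{alg:thin} satisfy
\[
\E T\le1+\frac{131f_1}\eps\qquad\text{and}\qquad\E f_X(\Ucal_T)\le\Big(1+\frac{132}{b\eps}+\frac{262}{M\eps}\Big)f_1.
\]
\end{lemma}

The expected cost of $k$-means++ seeds is at most $8(\ln k+2)$ times the optimum \citep{AV07}. This result applies here because $\phi(X)$ spans a Euclidean space. Averaging Lemma~\ref{lem:approx} over the seeds completes the proof of Theorem~\ref{thm:main}.

\section{Lower bound}\label{sec:lower}
We now prove Theorem~\ref{thm:lower}. In our instance every point is assigned to the right cluster from the start, yet the centers keep chasing the latest batch. Here $\gamma=1$ and $\rho=1/\eps$.

\paragraph{The instance}
Let $N=\lceil b\,2^{9+4\rho/b}\rceil$, and let $e_0,e_j,e_{j,a}$ be orthonormal vectors, for $j\in[k]$ and $a\in[N]$. \emph{Group} $j$ consists of the $N$ points
\[
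x_{j,a}=\sqrt{\tfrac12\ln3}\;e_j+\sqrt{\tfrac12\ln\tfrac43}\;e_{j,a}.
\]
The kernel $K(x,y)=e^{-\norm{x-y}^2}$ equals $3/4$ for distinct points of one group and $1/4$ for points of different groups. We may therefore take
\[
\phi(x_{j,a})=\tfrac12e_0+\tfrac1{\sqrt2}e_j+\tfrac12e_{j,a}.
\]
The $j$-th center starts at the \emph{seed} $\phi(x_{j,1})$.

A convex combination of group $j$ is at squared distance at most $1/2$ from the points of that group, and at least $1$ from all other points. By induction, in both algorithms the cells are always the groups, and each center remains a convex combination of its own group.

Fix an iteration and condition on the past. Let $w_x$ be the total weight of $x$ in its center, and let $n_x$ be its multiplicity in the batch. Identity \eqref{eq:gain} does not depend on the scaling, and it gives
\begin{equation}\label{eq:lb}
D\ge\frac14\sum_{j:\,b_j>0}\Big(\frac{b_j}b\Big)^{3/2}\sum_{x\in X^j}\Big(\frac{n_x}{b_j}-w_x\Big)^2.
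\end{equation}

\begin{lemma}\label{lem:lb}
Conditioned on the past, we have $D\ge1/(32b)$ with probability at least $1-2^{-\rho}$, and $D\ge2^{-12}\kappa/b$ with probability at least $1-2^{1-b}$.
\end{lemma}
\begin{proof}
Call $x$ \emph{light} if $w_x\le1/(2b)$. A light point of group $j$ with $n_x\ge1$ satisfies $(n_x/b_j-w_x)^2\ge n_x/(4b_j^2)$. So each batch position holding a light point of group $j$ contributes at least $1/(16b\sqrt{bb_j})$ to \eqref{eq:lb}.

Each group has at most $2b$ points that are not light. By a union bound over sets of positions, the probability that at least $b/4$ positions hold such points is at most $2^b(2b/N)^{b/4}\le2^{-b-\rho}$. Outside this event, $b_j\le b$ gives $D\ge3/(64b)$. This proves the first claim.

Call group $j$ \emph{crowded} if $b_j>2^{12}b/\kappa^2$. There are at most $q=\lfloor2^{-12}\kappa^2\rfloor$ crowded groups. If $q\ge1$, the probability that some $q$ groups hold at least half of the positions is at most
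\[
\binom kq2^b\Big(\frac qk\Big)^{b/2}\le e^q\,2^b\Big(\frac qk\Big)^{b/2-q}\le e^q\,2^b\,2^{-3b}\le2^{-b},
\]
where we used $q/k\le2^{-12}$ and $q\le b/4$. Hence, with probability at least $1-2^{1-b}$, at least $b/4$ positions hold light points of groups that are not crowded. Each of them contributes at least $\kappa/(2^{10}b^2)$, which proves the second claim.
\end{proof}

\paragraph{Putting everything together}
Let $b\le2^{-24}b^*$. If $b\le\rho/32$, the first claim of Lemma~\ref{lem:lb} shows that each iteration stops with conditional probability at most $2^{-\rho}$. Otherwise we use the second claim. The inequalities $b\le2^{-12}\sqrt k\,\rho$ and $\sqrt b\le2^{-12}\rho$ together give $2^{-12}\kappa/b\ge\eps$. So each iteration stops with conditional probability at most $2^{1-b}\le2^{1-\rho/32}$. A union bound over the first $t$ iterations proves the first claim of Theorem~\ref{thm:lower}. The second claim uses the same instance and is proved in Appendix~\ref{app:lower}.

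\appendix
\section{Omitted proofs for Section~\ref{sec:term}}\label{app:term}

\begin{proof}[Proof of Lemma~\ref{lem:R}]
Condition on the execution up to $\Ucal_i$. Let $q_j$ and $\mu_j$ be the masses and means of the nonempty cells that $\Ucal_i$ induces on $X$. Put $\zeta_j=\Ccal_{i+1}^j-\Ucal_i^j$ and $\eta_j=\Ucal_i^j-\mu_j$, so that $\norm{\eta_j}\le1$. Keeping this partition can only overestimate $f_X(\Ccal_{i+1})$. So \eqref{eq:cm} gives
\[
R_i\le\sum_jq_j\big(2\ip{\zeta_j}{\eta_j}+\norm{\zeta_j}^2\big).
\]
Let $v=2/M$. By Lemma~\ref{lem:thinnoise}, $\E\zeta_j=0$ and $\E\norm{\zeta_j}^2\le v$. This proves the first claim.

By \eqref{eq:params} and $\eps\le1$, we have $1\le\lambda\le M/24$. Hoeffding's lemma, applied to the summands of $\zeta_j$, gives $\E e^{4\lambda\ip{\zeta_j}{\eta_j}}\le e^{8\lambda^2v}$. Inequality \eqref{eq:sq} with $\theta=12\lambda v\le1$ gives $\E e^{2\lambda\norm{\zeta_j}^2}\le2^{12\lambda v}$. Using Jensen's inequality over $j$ and then Cauchy--Schwarz,
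\[
\E e^{\lambda R_i}\le e^{4\lambda^2v}\,2^{6\lambda v}\le e^{18\lambda^2/M}\le e^{\lambda\eps/512}.
\]
Iterating this conditional bound gives $\E\exp(\lambda\sum_{i\le t}R_i)\le e^{t\lambda\eps/512}$. Markov's inequality gives the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
We first bound the harm that one update can do. Let $v_j=\Delta(X^j,cm(X^j))/|X^j|$, so that $f_X(\Ccal)=\sum_jp_j(v_j+d_j)$. Given a value $b_j>0$, the vector $\xi_j$ has mean zero and $\E\norm{\xi_j}^2=v_j/b_j$. Hence
\[
\E\big[\Delta(\Ucal^j,cm(X^j))\mid b_j\big]=(1-\alpha_j)^2d_j+\alpha_j^2v_j/b_j\le d_j+v_j/b.
\]
The final bound also holds when $b_j=0$. Keeping the old cells and using \eqref{eq:cm},
\begin{equation}\label{eq:harm}
\E f_X(\Ucal)\le(1+1/b)f_X(\Ccal).
\end{equation}

Next we bound $\E T$. By \eqref{eq:key}, Jensen's inequality and \eqref{eq:params}, the conditional expectation of $D_i-32G_i$ given the past is at most $6500\kappa/b\le\eps/8$. That of $32R_i$ is at most $64/M\le\eps/8$. Let $T_m=\min\{T,m\}$. The event $i\le T_m$ is determined before iteration $i$. Also $D_i\ge\eps$ for $i<T$, and $D_i\ge0$ always. With \eqref{eq:tele} we get
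\[
\eps(\E T_m-1)\le\E\sum_{i\le T_m}D_i\le32f_1+\frac\eps4\,\E T_m.
\]
Letting $m\to\infty$ shows that $\E T\le2+43f_1/\eps$, for any initial lists of atoms.

For a multiplicative guarantee we need a bound on $\E[T-1]$ that vanishes with $f_1$. The event $T>1$ requires $f_{B_1}(\Ccal_1)\ge\eps$, so $\Pr[T>1]\le f_1/\eps$ by Markov's inequality. This event is determined before the first thinning step. So \eqref{eq:harm} and Lemma~\ref{lem:R} give
\[
\E\big[f_X(\Ccal_2)\mathbf 1_{T>1}\big]\le2f_1+\tfrac2M\Pr[T>1]\le3f_1.
\]
Applying the previous bound to the run that starts from $\Ccal_2$,
\[
\E[T-1]\le2\Pr[T>1]+\tfrac{43}\eps\,\E\big[f_X(\Ccal_2)\mathbf 1_{T>1}\big]\le131f_1/\eps.
\]

Finally, $f_X(\Ucal_T)=f_1-\sum_{i\le T}G_i+\sum_{i<T}R_i$. The summands are bounded and $\E T<\infty$, so we may take expectations term by term. The event $i\le T$ is determined before $B_i$ is drawn, and the event $i<T$ is determined before the $i$-th thinning step. By \eqref{eq:harm}, the conditional expectation of $-G_i$ is at most $f_1/b$ for $i=1$ and at most $1/b$ afterwards. Therefore
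\[
\E f_X(\Ucal_T)\le f_1+\frac{f_1}b+\E[T-1]\Big(\frac1b+\frac2M\Big)\le\Big(1+\frac{132}{b\eps}+\frac{262}{M\eps}\Big)f_1.\qedhere
\]
\end{proof}

\section{Omitted proofs for Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of the second claim of Theorem~\ref{thm:lower}]
Let $k=\lfloor(\rho/200)^2\rfloor$ and $t=\lfloor\sqrt k/64\rfloor$. Then $t=\Theta(\rho)$ and $b^*=\Theta(\rho^2)$ for large $\rho$. If $b\le2^{-24}b^*$, the first claim already gives $\Pr[T\le t]\to0$. So assume $b>2^{-24}b^*$.

Fix an iteration $i\le t$ of Algorithm~\ref{alg:exact} and condition on the past. The seed of group $j$ has weight at least $1-\sum_{\ell<i}\alpha_\ell^j$ in its center. Since $\sum_{\ell<i}\sum_j\alpha_\ell^j\le t\sqrt k\le k/64$, at most $k/32$ groups have a seed of weight below $1/2$. Call a point \emph{bad} if it belongs to such a group or is itself a seed. The fraction of bad points is at most $1/32+1/N\le1/16$. By Hoeffding's inequality, with probability at least $1-e^{-b/128}$, at most $b/8$ batch positions hold bad points. Assume that this happens.

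Call group $j$ \emph{good} if $b_j>0$ and at most $b_j/4$ of its positions hold bad points. The other groups hold at most $b/2$ positions. The seed $x$ of a good group has $w_x\ge1/2$ and $n_x/b_j\le1/4$. So \eqref{eq:lb} and convexity give
\[
D_i\ge\frac1{64}\sum_{j\text{ good}}\Big(\frac{b_j}b\Big)^{3/2}\ge\frac{2^{-3/2}}{64\sqrt k}\ge\frac1{200\sqrt k}\ge\eps.
\]
Hence $\Pr[T\le t]\le te^{-b/128}$, which tends to $0$ because $b=\Omega(\rho^2)$.
\end{proof}

\end{document}
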